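\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\normrank}{\operatorname{normrank}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
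\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\Vg}{\mathcal{V}^\star_g}
\newcommand{\Zb}{\overline{\mathcal{Z}}}
\newcommand{\sm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}
\title{Globally monotonic tracking\\ without right invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a linear time invariant (LTI) state feedback can make every output of a linear system converge monotonically to an attainable constant reference, from all initial states and at a prescribed rate. The known structural conditions require right invertibility, and we remove this assumption. Let $d$ be the number of outputs minus the normal rank of the transfer matrix. For $d\le 1$ we give necessary and sufficient conditions on the dimensions of structural subspaces, which reduce to the known ones when $d=0$. The same conditions are sufficient for every system, and are necessary for any $d$ if the outputs are in general position. For arbitrary systems we give a finite test, and we show that the fastest achievable rate, when there is one, is an invariant zero of a subsystem. Finally, for rational data that include a basis of the largest stabilisability output-nulling subspace, solvability at all rates is decidable in polynomial time for $d\le1$ and is NP-complete for each fixed $d\ge2$.
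\end{abstract}

\section{Introduction}

A step response is monotonic if each of its components moves towards the target without reversing direction. Such a response has neither overshoot nor undershoot. The requirement may concern more signals than the plant can steer independently: together with the regulated variables, one may want an actuator command or an internal load to settle monotonically. The signals to be shaped are then the outputs of a system that is not right invertible.

For single-input single-output systems we refer to \cite{T25} and its bibliography. For multi-input multi-output systems, Schmid and Ntogramatzidis \cite{SN10} used the eigenstructure assignment of Moore \cite{M76} to leave only a few closed-loop modes in each output. Ntogramatzidis, Tr\'egou\"et, Schmid and Ferrante \cite{NTSF14,NTSF16} then characterised the systems for which one feedback matrix gives a monotonic response from every initial state, a property that they call {\em global monotonicity}. Their main result \cite[Theorems 5 and 7]{NTSF14} concerns a right invertible and stabilisable system with $n$ states and $p$ outputs, with simple minimum-phase zeros and no zero at the frequency of the step. It states that global monotonicity is achievable if and only if
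\begin{equation}\label{old}
\dim\Big(\Vg+\sum_{j\in S}\gR^\star_j\Big)\ge n-p+\card S
\end{equation}
for every set $S$ of outputs. Here $\Vg$ is the largest stabilisability output-nulling subspace, and $\gR^\star_j$ is the largest reachability subspace that is invisible at all the outputs other than the $j$-th. Garone and Ntogramatzidis \cite{GN15} described global monotonicity by means of left eigenvectors and derived a design based on linear matrix inequalities. Garone, Ntogramatzidis and Padula \cite{GNP16} extended (\ref{old}) to several modes per output, again for right invertible systems, with each mode visible at one output only. Step tracking without right invertibility is solved in \cite{PNG19}, where the objective is asymptotic convergence.

Right invertibility is essential to (\ref{old}), because it allows a mode to be directed to any single output. Without it, a mode may have to be shared by a group of outputs, and the choice of the groups becomes part of the design. Condition (\ref{old}) is then no longer necessary, as Example~\ref{run} shows.

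This paper solves the problem of \cite{NTSF14} for arbitrary systems. The answer is governed by the {\em defect} $d$, which is $p$ minus the normal rank of the transfer matrix. Right invertible systems have $d=0$, and adding one output to such a system gives $d\le1$. Our main result, Theorem~\ref{main}, replaces (\ref{old}) with a family of dimension inequalities containing one integer parameter, the number of shared modes. These inequalities are sufficient for every system. They are necessary if $d\le1$, and also for larger $d$ if the outputs are in general position. For all the remaining systems, Theorem~\ref{general} gives an exact finite test, which involves a search over the groupings of the outputs.

The last section shows that the boundary between $d=1$ and $d=2$ is intrinsic. For rational data that include a basis of $\Vg$, solvability at all rates can be decided in polynomial time if $d\le 1$, and is NP-complete for each fixed $d\ge2$. Hardness is known for design problems in which the feedback is bounded or uses only part of the state, see e.g.\ \cite{BT97,L26}. Here the whole state is available and the gain is unrestricted.

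{\bf Notation.} We write $\ima M$, $\ker M$ and $\sigma(M)$ for the image, kernel and spectrum of a matrix $M$, and $\card S$ for the cardinality of a set $S$. We set $\pp=\{1,\ldots,p\}$. The canonical basis of $\real^p$ is $e_1,\ldots,e_p$, and $\gY_S=\spn\{e_j\,|\,j\in S\}$ for $S\subseteq\pp$. In subscripts, $\{j\}$ is shortened to $j$. An empty sum of subspaces is $\{0\}$. A property holds for {\em almost all} values of a parameter if it holds outside the zero set of a non-zero polynomial.

\section{Problem Formulation}

We consider the system
\begin{equation}\label{sys}
\Sigma:\quad \gD x(t)=A\,x(t)+B\,u(t),\qquad y(t)=C\,x(t)+D\,u(t),
\end{equation}
with $x(t)\in\gX=\real^n$, $u(t)\in\real^m$, $y(t)\in\real^p$ and $n,p\ge1$. The symbol $\gD$ is the derivative in continuous time and the forward shift in discrete time. No assumption is made on $(A,B,C,D)$. For a feedback matrix $F$ we write $A_F=A+BF$ and $C_F=C+DF$. The invariant zeros of $\Sigma$ are the points at which
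\[
P_\Sigma(s)=\begin{bmatrix}A-sI&B\\ C&D\end{bmatrix}
\]
has rank below its normal rank. The defect of $\Sigma$ equals $d=n+p-\normrank P_\Sigma$.

A subspace $\gV$ is output-nulling if $A_F\gV\subseteq\gV\subseteq\ker C_F$ for some $F$, called a friend of $\gV$. Equivalently, for each $v\in\gV$ there is $w$ with $Av+Bw\in\gV$ and $Cv+Dw=0$. The largest such subspace is $\gV^\star$, and $\Vg$ is the largest one on which a friend can make $A_F$ asymptotically stable. We set $q=n-\dim\Vg$ and fix a linear map $\Pi:\gX\to\real^q$ with kernel $\Vg$.

For $S\subseteq\pp$, let $\Sigma_S=(A,B,C_{(S)},D_{(S)})$ be the system obtained by {\em deleting} the outputs in $S$. We denote its defect by $d_S$, its set of invariant zeros by $\gZ_S$ and its largest output-nulling subspace by $\gV_S^\star$. The union $\Zb$ of all the sets $\gZ_S$ is finite. Given a friend $F$ of $\gV^\star_S$ for $\Sigma_S$, define
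\begin{equation}\label{Rk}
\gL_S=\gV^\star_S\cap B\ker D_{(S)},\qquad
\gR_{S,k}=\gL_S+A_F\gL_S+\cdots+A_F^{k-1}\gL_S,
\end{equation}
with $\gR_{S,0}=\{0\}$. These subspaces do not depend on $F$, because two friends $F$ and $F'$ satisfy $B(F-F')\gV^\star_S\subseteq\gL_S$. The subspace $\gR^\star_S=\gR_{S,n}$ is the largest output-nulling reachability subspace of $\Sigma_S$. We use the standard fact that $\gZ_S$ is the spectrum of the map induced by $A_F$ on $\gV^\star_S/\gR^\star_S$, see \cite[Theorem 7.19]{TSH01}.

\subsection{Tracking an attainable reference}

A constant reference $r$ is {\em attainable} if $r=Cx_{\rm ss}+Du_{\rm ss}$ for some equilibrium $(x_{\rm ss},u_{\rm ss})$ of (\ref{sys}), cf.\ \cite{PNG19}. Under the assumptions of \cite{NTSF14} every reference is attainable. The errors $\xi=x-x_{\rm ss}$, $\omega=u-u_{\rm ss}$ and $\epsilon=y-r$ satisfy (\ref{sys}), and the feedback $\omega=F\xi$ gives
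\begin{equation}\label{cl}
\gD\xi(t)=A_F\,\xi(t),\qquad \epsilon(t)=C_F\,\xi(t),\qquad \xi(0)=\xi_0 .
\end{equation}
Hence the same matrix $F$ serves for all attainable references.

\subsection{Global monotonicity at a prescribed rate}

In continuous time, a {\em rate} is a number $\rho<0$, and we set $\Lambda_\rho=(-\infty,\rho]$ and $\Lambda_g=(-\infty,0)$. In discrete time, a rate is a number $\rho\in(0,1)$, and we set $\Lambda_\rho=[0,\rho]$ and $\Lambda_g=[0,1)$. Monotonic means non-increasing or non-decreasing.

\begin{problem}\label{P1}
Given a rate $\rho$, find $F$ such that $A_F$ is asymptotically stable and, for every $\xi_0$, each component of $\epsilon$ in (\ref{cl}) is monotonic and is $O(e^{\rho t})$ in continuous time or $O(\rho^t)$ in discrete time.
\end{problem}

\begin{problem}\label{P2}
Given $\lambda_1,\ldots,\lambda_p\in\Lambda_g$, find $F$ such that $A_F$ is asymptotically stable and
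\begin{equation}\label{left}
C_F\,A_F=\diag\{\lambda_1,\ldots,\lambda_p\}\,C_F .
\end{equation}
\end{problem}

Equation (\ref{left}) says that $\epsilon_j(t)$ equals $e^{\lambda_jt}\epsilon_j(0)$, or $\lambda_j^t\,\epsilon_j(0)$ in discrete time. The discrete-time limit case $\rho=0$ is Problem~\ref{P2} with all $\lambda_j=0$. The following link between the two problems is known.

\begin{lemma}[\cite{NTSF14,GN15}]\label{equiv}
A matrix $F$ solves Problem~\ref{P1} if and only if it solves Problem~\ref{P2} for some $\lambda_1,\ldots,\lambda_p\in\Lambda_\rho$.
\end{lemma}
\begin{IEEEproof}
Sufficiency is clear. Let $F$ solve Problem~\ref{P1}, and let $c$ be the $j$-th row of $C_F$. A monotonic function that starts at zero and tends to zero vanishes identically. Thus $\ker c$ is $A_F$-invariant, so that $cA_F=\lambda_jc$ for some real $\lambda_j$. If $c\ne0$, monotonicity and the bound on the decay give $\lambda_j\in\Lambda_\rho$. If $c=0$, take $\lambda_j=\rho$.
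\end{IEEEproof}

\section{Shared modes: the intuitive idea}

The modes on $\Vg$ can be hidden from the error. Every other closed-loop eigenvalue $\lambda$ occupies a set $S$ of outputs, and these outputs can display no other eigenvalue. Modulo $\Vg$, the available eigenvectors are those in the subspace
\begin{equation}\label{E}
\gE_S(\lambda)=\{v\in\gX\,|\,\exists\,w:\ (A-\lambda I)v+Bw\in\Vg,\ \ Cv+Dw\in\gY_S\}.
\end{equation}
This subspace contains $\Vg$ and grows with $S$.

We shall see that the output directions of a mode satisfy $d$ linear relations. A group $S$ that is subject to all of them supplies at most $\card S-d$ directions beyond $\Vg$. Using $k$ such groups therefore costs $kd$ outputs. On the other hand, $k$ distinct eigenvalues supply only as many directions as $k$ steps of the sequence (\ref{Rk}). The number $k$ must be neither too large nor too small. The following running example displays both effects.

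\begin{example}\label{run}
Consider the continuous-time system with
\[
A=\sm{0&1\\0&0},\quad B=\sm{0&0&0\\1&0&0},\quad
C=\sm{0&0\\0&0\\1&0\\0&0},\quad D=\sm{0&1&0\\0&0&1\\0&1&1\\1&-1&-1}.
\]
Here $d=1$ and $\Vg=\gR^\star_1=\cdots=\gR^\star_4=\{0\}$, so (\ref{old}) fails for $S=\pp$. Nevertheless,
\[
F=\sm{-2&-3\\2&1\\1&1}\quad\text{gives}\quad
A_F=\sm{0&1\\-2&-3},\quad C_F=\sm{2&1\\1&1\\4&2\\-5&-5},
\]
and (\ref{left}) holds with $\lambda_1=\lambda_3=-1$ and $\lambda_2=\lambda_4=-2$. The response is globally monotonic, and each mode is shared by two outputs.
\end{example}

\section{Mathematical background}

We need two descriptions of $\gE_S(\lambda)$, one in the state space and one in the output space.

\subsection{Computation of a basis of $\gE_S(\lambda)$}

For an output-nulling subspace $\gW$ of $\Sigma_S$, let $\gE_S(\lambda;\gW)$ be defined by (\ref{E}) with $\gW$ in place of $\Vg$. For $\gW=\{0\}$, the independence of the dimension in (ii) below from the eigenvalues is due to Padula, Ferrante and Ntogramatzidis \cite{PFN19}.

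\begin{lemma}\label{chains}
Let $\gW$ be an output-nulling subspace of $\Sigma_S$. There are positive integers $\kappa_i$ with sum $\dim(\gW+\gR^\star_S)-\dim\gW$, and polynomial vectors $g_i(s)$ of degree $\kappa_i-1$ with coefficients in $\gW+\gR^\star_S$, such that:
\begin{itemize}
\item[(i)] $\gW+\sum_i\spn\{g_i(\lambda)\}\subseteq\gE_S(\lambda;\gW)$ for all $\lambda\in\real$, with equality if $\lambda\notin\gZ_S$;
\item[(ii)] for distinct $\mu_1,\ldots,\mu_k\in\real\setminus\gZ_S$,
\[
\dim\Big(\gW+\sum_{b=1}^k\gE_S(\mu_b;\gW)\Big)=\dim(\gW+\gR_{S,k}).
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose a common friend $F$ of $\gW$ and $\gV^\star_S$, by defining it on $\gW$ first. We claim that
\begin{equation}\label{Ef}
\gE_S(\lambda;\gW)=\{v\in\gV^\star_S\,|\,(A_F-\lambda I)v\in\gW+\gL_S\}.
\end{equation}
Let $v$ belong to the left-hand side, with input $w$. Then $\gW+\spn\{v\}$ is output-nulling for $\Sigma_S$, so $v\in\gV^\star_S$. Moreover $w-Fv\in\ker D_{(S)}$ and $B(w-Fv)\in\gV^\star_S$, so $B(w-Fv)\in\gL_S$. This proves one inclusion. Conversely, if $v\in\gV^\star_S$ and $(A_F-\lambda I)v-Bw'\in\gW$ with $w'\in\ker D_{(S)}$, the input $w=Fv-w'$ shows that $v\in\gE_S(\lambda;\gW)$.

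If $\lambda\notin\gZ_S$, then $A_F-\lambda I$ induces an invertible map on $\gV^\star_S/(\gW+\gR^\star_S)$. By (\ref{Ef}), $\gE_S(\lambda;\gW)\subseteq\gW+\gR^\star_S$ in this case.

On $(\gW+\gR^\star_S)/\gW$, the map $A_F$ and the subspace $\gL_S$ induce a reachable pair $(\bar A,\bar\gL)$. Its Brunovsk\'y form \cite{B70} gives a basis $f_{i,l}$, $1\le l\le\kappa_i$, such that the vectors $f_{i,\kappa_i}$ span $\bar\gL$ and $\bar Af_{i,l}-f_{i,l-1}\in\bar\gL$, where $f_{i,0}=0$. A vector $x=\sum x_{i,l}f_{i,l}$ satisfies $(\bar A-\lambda I)x\in\bar\gL$ exactly when $x_{i,l+1}=\lambda x_{i,l}$ for all $l<\kappa_i$. Lifting the basis to $\gW+\gR^\star_S$ and setting $g_i(s)=\sum_l s^{l-1}f_{i,l}$ proves (i).

By the Vandermonde determinant, $g_i(\mu_1),\ldots,g_i(\mu_k)$ span $\min\{k,\kappa_i\}$ dimensions of the $i$-th chain. Also, $(\gW+\gR_{S,k})/\gW$ is spanned by the $f_{i,l}$ with $l>\kappa_i-k$. Both sides of (ii) therefore equal $\dim\gW+\sum_i\min\{k,\kappa_i\}$.
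\end{IEEEproof}

For a given rate $\rho$, we define
\begin{equation}\label{Q}
\gQ_j=\Vg+\gR^\star_j+\sum_{z\in\gZ_j\cap\Lambda_\rho}\gE_j(z),\qquad
\gW_S=\Vg+\sum_{j\in S}\gQ_j .
\end{equation}
The next result shows that $\gQ_j$ collects the directions that output $j$ can supply alone.

\begin{lemma}\label{sums}
(i) If $\Gamma\subseteq\Lambda_\rho$ contains $\gZ_j\cap\Lambda_\rho$ and at least $n$ other points, then $\gQ_j=\sum_{\lambda\in\Gamma}\gE_j(\lambda)$.

(ii) For all $S\subseteq\pp$ and distinct $\mu_1,\ldots,\mu_k\in\real\setminus\Zb$,
\[
\dim\Big(\gW_S+\sum_{b=1}^k\gE_S(\mu_b)\Big)=\dim(\gW_S+\gR_{S,k}).
\]
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{chains} with $\gW=\Vg$, the subspaces $\gE_j(\lambda)$ with $\lambda\notin\gZ_j$ lie in $\Vg+\gR^\star_j$, and those belonging to any $n$ such values span it. This gives (i). It follows that $\gW_S$ is output-nulling for $\Sigma_S$.

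In view of Lemma~\ref{chains}(ii), it remains to show that $\gE_S(\mu;\gW_S)=\gW_S+\gE_S(\mu)$ for $\mu\notin\Zb$. The inclusion $\supseteq$ is clear. Let $v\in\gE_S(\mu;\gW_S)$, with input $w$. By (i) with $\Gamma=\Lambda_\rho\setminus\{\mu\}$, we have
\[
(A-\mu I)v+Bw\in\Vg+\sum_iv_i
\]
for finitely many vectors $v_i\in\gW_S\cap\gE_S(\lambda_i)$ with $\lambda_i\ne\mu$. Let $w_i$ be their inputs, so that $(A-\mu I)v_i+Bw_i\in\Vg+(\lambda_i-\mu)v_i$. Then $v-\sum_iv_i/(\lambda_i-\mu)$ belongs to $\gE_S(\mu)$, with input $w-\sum_iw_i/(\lambda_i-\mu)$.
\end{IEEEproof}

\subsection{Computation of the relations among the outputs}

\begin{lemma}\label{TN}
There are a $d\times p$ polynomial matrix $N(s)$ and a $q\times p$ rational matrix $T(s)$ without poles in $\Lambda_g$ such that, for all $\lambda\in\Lambda_g$,
\begin{equation}\label{graph}
\{(\Pi v,\,Cv+Dw)\,|\,(A-\lambda I)v+Bw\in\Vg\}=\{(T(\lambda)y,\,y)\,|\,N(\lambda)y=0\}.
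\end{equation}
In particular, for all $S\subseteq\pp$ and $\lambda\in\Lambda_g$,
\begin{equation}\label{ET}
\Pi\,\gE_S(\lambda)=T(\lambda)\,\big(\gY_S\cap\ker N(\lambda)\big).
\end{equation}
Moreover,
\begin{equation}\label{rk}
\dim N(\lambda)\gY_S=d-d_S\qquad\text{for all }\lambda\in\Lambda_g\setminus\gZ_S .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\hat P_S(s)=\diag\{\Pi,I\}\,P_{\Sigma_S}(s)$, and let $c_S(\lambda)$ be the codimension of $\ima\hat P_S(\lambda)$. It is at most the codimension of $\ima P_{\Sigma_S}(\lambda)$. The two agree if $\ima P_{\Sigma_S}(\lambda)\supseteq\Vg\times\{0\}$. For a fixed friend $F$ of $\Vg$, this inclusion holds whenever $\lambda\notin\sigma(A_F|\Vg)$. Hence $d_S$ is the generic, and thus the minimum, value of $c_S$. It follows that $c_S(\lambda)=d_S$ for all $\lambda\notin\gZ_S$.

Write $\hat P=\hat P_\emptyset$. If $\lambda\in\Lambda_g$ and $(v,w)\in\ker\hat P(\lambda)$, then $v\in\Vg$, since otherwise $\Vg+\spn\{v\}$ would contradict the maximality of $\Vg$. Thus
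\[
\ker\hat P(\lambda)=\{(v,w)\,|\,v\in\Vg,\ Av+Bw\in\Vg,\ Cv+Dw=0\}
\]
is the same for all $\lambda\in\Lambda_g$, and $[\,\Pi\;\;0\,]$ vanishes on it. Let $V_c$ be a basis matrix of a complement of this kernel. Then $\hat P(s)V_c$ has $q+p-d$ columns and full column rank on $\Lambda_g$. Row reduction gives a unimodular $U(s)$ with
\[
U(s)\,\hat P(s)\,V_c=\begin{bmatrix}\Omega(s)\\0\end{bmatrix},
\]
where $\Omega(s)$ is square and is invertible on $\Lambda_g$. With the same row partition, define
\[
\begin{bmatrix}U_1(s)\\ N(s)\end{bmatrix}=U(s)\begin{bmatrix}0\\ I_p\end{bmatrix},\qquad
T(s)=[\,\Pi\;\;0\,]\,V_c\,\Omega(s)^{-1}U_1(s).
\]
The equation $\hat P(\lambda)V_c\,z=(0,y)$ is equivalent to $N(\lambda)y=0$ and $z=\Omega(\lambda)^{-1}U_1(\lambda)y$. This proves (\ref{graph}) and (\ref{ET}).

Finally, the last $d$ rows of $U(\lambda)$ map $\real^{q+p}$ onto $\real^d$ with kernel $\ima\hat P(\lambda)$. The number $c_S(\lambda)$ is the codimension of $\ima\hat P(\lambda)+(\{0\}\times\gY_S)$, so it equals $d-\dim N(\lambda)\gY_S$. This proves (\ref{rk}).
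\end{IEEEproof}

\begin{example}\label{run2}
In Example~\ref{run} we can take $\Pi=I$ and
\[
N(s)=[\,1+s^2\;\;\;1+s^2\;\;\;-s^2\;\;\;1\,],\qquad T(s)=\sm{1\\ s}[\,-1\;\;-1\;\;\;1\;\;\;0\,].
\]
No entry of $N$ vanishes on $\Lambda_g$, so $\gQ_j=\{0\}$ for every $j$ and every rate.
\end{example}

\section{Solution to Problem~\ref{P2}}

When the modes are prescribed, so are the groups of outputs, and one rank test suffices. The feedback is built from closed-loop eigenvectors as in \cite{M76,NTSF14}, here taken modulo $\Vg$.

\begin{theorem}\label{fixed}
Let $\lambda_1,\ldots,\lambda_p\in\Lambda_g$, and let $I(\lambda)=\{j\in\pp\,|\,\lambda_j=\lambda\}$. Problem~\ref{P2} is solvable if and only if
\begin{equation}\label{fix}
\sum_{\lambda\in\{\lambda_1,\ldots,\lambda_p\}}\gE_{I(\lambda)}(\lambda)=\gX .
\end{equation}
\end{theorem}
\begin{IEEEproof}
We begin with sufficiency. Let $V_g$ be a basis matrix of $\Vg$, and let $F_0$ be a friend that is stabilising on $\Vg$. Complete $V_g$ to a basis of $\gX$ with vectors $v_i\in\gE_{I(\mu_i)}(\mu_i)$, where $\mu_i\in\{\lambda_1,\ldots,\lambda_p\}$. Let $w_i$ be their inputs in (\ref{E}), and set
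\begin{equation}\label{F}
F=[\,F_0V_g\;\;w_1\;\cdots\;w_q\,]\,[\,V_g\;\;v_1\;\cdots\;v_q\,]^{-1}.
\end{equation}
Then $A_F$ is asymptotically stable on $\Vg$ and induces $\diag\{\mu_1,\ldots,\mu_q\}$ on $\gX/\Vg$. Both sides of (\ref{left}) vanish on $\Vg$. Both map $v_i$ to $\mu_iC_Fv_i$, because $C_Fv_i\in\gY_{I(\mu_i)}$. Hence $F$ is a solution.

For necessity, let $F$ be a solution. By (\ref{left}), $\ker C_F$ is $A_F$-invariant, so $\ker C_F\subseteq\Vg$. Also, $\ima C_F$ is invariant under $\diag\{\lambda_1,\ldots,\lambda_p\}$, so it is the sum of its intersections with the eigenspaces $\gY_{I(\lambda)}$. Thus $\gX$ is spanned by vectors $v$ such that $C_Fv\in\gY_{I(\lambda)}$ for some $\lambda\in\{\lambda_1,\ldots,\lambda_p\}$. For such a vector, (\ref{left}) gives $C_F(A_F-\lambda I)v=0$. Hence $(A_F-\lambda I)v\in\Vg$ and $v\in\gE_{I(\lambda)}(\lambda)$.
\end{IEEEproof}

A {\em spanning allocation} is a list $(I_1,\mu_1),\ldots,(I_l,\mu_l)$ of pairwise disjoint sets $I_b\subseteq\pp$ and of modes $\mu_b\in\Lambda_g$, not necessarily distinct, such that
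\[
\Vg+\gE_{I_1}(\mu_1)+\cdots+\gE_{I_l}(\mu_l)=\gX .
\]
Empty sets can be discarded, since $\gE_\emptyset(\mu_b)=\Vg$ by (\ref{ET}).

\begin{corollary}\label{alloc}
Problem~\ref{P1} is solvable if and only if there is a spanning allocation with modes in $\Lambda_\rho$.
\end{corollary}
\begin{IEEEproof}
Necessity follows from Lemma~\ref{equiv} and Theorem~\ref{fixed}. Conversely, set $\lambda_j=\mu_b$ for $j\in I_b$ and $\lambda_j=\rho$ for the other outputs. Then $I_b\subseteq I(\mu_b)$, so (\ref{fix}) holds.
\end{IEEEproof}

\section{Solution to Problem~\ref{P1}}

\subsection{The case $d\le1$, and outputs in general position}

We now eliminate both the groups and the modes from Corollary~\ref{alloc}. Following \cite{NTSF14}, we rely on Rado's theorem on independent representatives.

\begin{lemma}[Rado \cite{R42}]\label{rado}
Let $P_1,\ldots,P_p$ be non-empty subsets of $\real^\ell$. There are vectors $\eta_j\in P_j$, $j\in\pp$, that span $\real^\ell$ if and only if
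\[
\dim\spn\bigcup_{j\in S}P_j\ge\ell-p+\card S\qquad\text{for all }S\subseteq\pp .
\]
\end{lemma}

For $\ell=p$ this is the usual statement. In general each side implies $\ell\le p$, and one applies that statement to the sets $P_j\times\real^{p-\ell}$.

Lemma~\ref{rado} selects one vector per output, whereas a shared mode ties several outputs together. We overcome this by adjoining to $\real^q$ one copy of $\real^d$ for each shared mode, in which the relations among the outputs are recorded.

We say that the outputs are {\em in general position on $\Lambda_\rho$} if, for every $\lambda\in\Lambda_\rho$, any $d$ or fewer non-zero columns of $N(\lambda)$ are linearly independent. This property depends only on $\ker N(\lambda)$, and {\em it always holds when $d\le1$}. By (\ref{rk}), it also holds if, for every $S$ with $\card S=d$, the system $\Sigma_S$ is right invertible and has no invariant zero in $\Lambda_\rho$.

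\begin{theorem}\label{main}
Let $\rho$ be a rate, and let $\gR_{S,k}$ and $\gQ_j$ be given by (\ref{Rk}) and (\ref{Q}). Problem~\ref{P1} is solvable if there is $k\in\{0,\ldots,p\}$ such that
\begin{equation}\label{new}
\dim\Big(\Vg+\sum_{j\in S}\gQ_j+\gR_{S,k}\Big)\ \ge\ n-p+\card S+k\,d_S\qquad\text{for all }S\subseteq\pp .
\end{equation}
If $d\le1$, or more generally if the outputs are in general position on $\Lambda_\rho$, this condition is also necessary.
\end{theorem}
\begin{IEEEproof}
Given $\mu_1,\ldots,\mu_k\in\Lambda_\rho$, define in $\real^q\times(\real^d)^k$ the vectors
\[
a_{j,b}=\big(T(\mu_b)e_j\,;\ 0,\ldots,0,\,N(\mu_b)e_j,\,0,\ldots,0\big),
\]
where $N(\mu_b)e_j$ occupies the $b$-th copy of $\real^d$, and the sets
\[
P_j=\{a_{j,1},\ldots,a_{j,k}\}\ \cup\bigcup_{\lambda\in\Lambda_\rho}\big(\Pi\gE_j(\lambda)\times\{0\}\big).
\]

{\em Step 1: if the $\mu_b$ are distinct and outside $\Zb$, then (\ref{new}) holds if and only if some vectors $\eta_j\in P_j$, $j\in\pp$, span $\real^{q+kd}$.} By Lemma~\ref{sums}(i), the span of $\bigcup_{j\in S}P_j$ consists of the vectors
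\[
\Big(\Pi v+\sum_{b=1}^kT(\mu_b)y^{(b)}\,;\ N(\mu_1)y^{(1)},\ldots,N(\mu_k)y^{(k)}\Big),\qquad v\in\gW_S,\quad y^{(b)}\in\gY_S .
\]
Project this space on $(\real^d)^k$. The image has dimension $k(d-d_S)$ by (\ref{rk}). The kernel is $\Pi\big(\gW_S+\sum_b\gE_S(\mu_b)\big)\times\{0\}$ by (\ref{ET}). Lemma~\ref{sums}(ii) now gives
\[
\dim\spn\bigcup_{j\in S}P_j=k(d-d_S)+\dim(\gW_S+\gR_{S,k})-(n-q).
\]
With $\ell=q+kd$, the inequalities of Lemma~\ref{rado} are exactly (\ref{new}).

{\em Step 2: sufficiency.} Let (\ref{new}) hold. Choose any distinct $\mu_1,\ldots,\mu_k\in\Lambda_\rho\setminus\Zb$, and take $\eta_1,\ldots,\eta_p$ from Step 1. Partition $\pp$ into sets $I_0,I_1,\ldots,I_k$ such that $\eta_j=a_{j,b}$ for $j\in I_b$ and $b\ge1$, while $\eta_j\in\Pi\gE_j(\lambda_j)\times\{0\}$ with $\lambda_j\in\Lambda_\rho$ for $j\in I_0$.

Given $x\in\real^q$, write $(x;0)=\sum_jy_j\eta_j$, and set $y^{(b)}=\sum_{j\in I_b}y_je_j$. For $b\ge1$, the $b$-th copy of $\real^d$ gives $N(\mu_b)y^{(b)}=0$, so $T(\mu_b)y^{(b)}\in\Pi\gE_{I_b}(\mu_b)$. Hence
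\[
x\in\sum_{b=1}^k\Pi\gE_{I_b}(\mu_b)+\sum_{j\in I_0}\Pi\gE_j(\lambda_j).
\]
The pairs $(I_b,\mu_b)$ with $b\ge1$ and $(\{j\},\lambda_j)$ with $j\in I_0$ form a spanning allocation, and Corollary~\ref{alloc} applies.

{\em Step 3: necessity.} Let $(I_b,\mu_b)$, $b=1,\ldots,l$, be a spanning allocation with modes in $\Lambda_\rho$ and non-empty sets, so that $l\le p$. If $d=0$, set $k=0$. Otherwise, number the pairs so that $N(\mu_b)\gY_{I_b}=\real^d$ exactly for $b\le k$.

For $b>k$, the subspace $\gY_{I_b}\cap\ker N(\mu_b)$ is spanned by the canonical vectors that it contains. This is obvious if $d=0$. If $d\ge1$, the columns of $N(\mu_b)$ indexed by $I_b$ have rank less than $d$. By general position, fewer than $d$ of them are non-zero, and these are independent, which proves the assertion.

Form the sets $P_j$ with $\mu_1,\ldots,\mu_k$, and choose $\eta_j\in P_j$ by
\[
\eta_j=\begin{cases}
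a_{j,b}&\text{if $j\in I_b$ and $b\le k$,}\\
(T(\mu_b)e_j\,;0)&\text{if $j\in I_b$, $b>k$ and $N(\mu_b)e_j=0$,}\\
0&\text{otherwise.}
\end{cases}
\]
By (\ref{ET}), the span of these vectors contains $\Pi\gE_{I_b}(\mu_b)\times\{0\}$ for every $b\le l$, and hence contains $\real^q\times\{0\}$. It also projects onto $(\real^d)^k$, so it is the whole space.

The vectors $a_{j,b}$ depend continuously on $\mu_b$, and $\Lambda_\rho$ is an interval of positive length. We can therefore move $\mu_1,\ldots,\mu_k$ slightly, to distinct points of $\Lambda_\rho\setminus\Zb$, without losing the spanning property. Step 1 then gives (\ref{new}).
\end{IEEEproof}

\begin{remark}
Step 2 is constructive, with the feedback given by (\ref{F}). It shows that the $k$ shared modes can be placed at {\em any} distinct points of $\Lambda_\rho\setminus\Zb$.
\end{remark}

The main result of \cite{NTSF14} is the case $d=0$.

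\begin{corollary}
If $\Sigma$ is right invertible, then for every rate Problem~\ref{P1} is solvable if and only if (\ref{old}) holds for all $S\subseteq\pp$.
\end{corollary}
\begin{IEEEproof}
Step 3 shows that $k=0$ suffices. By (\ref{ET}), $\Pi\gE_j(\lambda)=\spn\{T(\lambda)e_j\}$. This subspace lies in $\Pi\gR^\star_j$ for $\lambda\in\Lambda_g\setminus\gZ_j$ by Lemma~\ref{chains}, and for all $\lambda\in\Lambda_g$ by continuity. Thus $\gQ_j=\Vg+\gR^\star_j$.
\end{IEEEproof}

\begin{example}
For the system of Example~\ref{run}, the matrices of Example~\ref{run2} give $d_S=0$ for $S\ne\emptyset$, and $\gE_S(\lambda)=\spn\{(1,\lambda)\}$ for $\card S\ge3$. Hence $\dim\gR_{S,k}=\min\{k,2\}$ for $\card S\ge3$. In (\ref{new}), the set $S=\pp$ requires $k\ge2$ and the empty set requires $k\le2$. All the inequalities hold for $k=2$, so Problem~\ref{P1} is solvable at every rate.
\end{example}

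\subsection{The general case}

For an arbitrary system we keep the search over the groups, but the modes can be confined to a finite set fixed in advance.

\begin{theorem}\label{general}
Let $\rho$ be a rate, and let $\Gamma\subseteq\Lambda_\rho$ be any set with at least $q$ elements. Problem~\ref{P1} is solvable if and only if there is a spanning allocation with $\mu_b\in\Gamma\cup(\gZ_{I_b}\cap\Lambda_\rho)$ for every $b$.
\end{theorem}
\begin{IEEEproof}
Sufficiency follows from Corollary~\ref{alloc}. For necessity we may assume $q\ge1$, since otherwise the empty allocation is spanning. Take a spanning allocation with modes in $\Lambda_\rho$, and suppose that $\mu_b\notin\gZ_{I_b}$. By Lemma~\ref{chains}, $\gE_{I_b}(\mu_b)$ is spanned by $\Vg$ and by vectors $g_i(\mu_b)$, where the degrees of the $g_i$ add up to at most $q-1$.

Choose a basis of $\real^q$ from the vectors $\Pi g_i(\mu_b)$ and the subspaces $\Pi\gE_{I_c}(\mu_c)$ with $c\ne b$. Replacing $g_i(\mu_b)$ by $g_i(s)$ turns its determinant into a non-zero polynomial of degree at most $q-1$. This polynomial is non-zero at some $\gamma\in\Gamma$. Since $g_i(\gamma)\in\gE_{I_b}(\gamma)$, the allocation is still spanning when $\mu_b$ is replaced by $\gamma$. We repeat this for each such $b$.
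\end{IEEEproof}

\begin{corollary}\label{rates}
For any system, Problem~\ref{P1} is solvable at no rate, at every rate, or exactly at the rates $\rho\ge\rho^\star$ for some rate $\rho^\star\in\Zb$.
\end{corollary}
\begin{IEEEproof}
Solvability is preserved when $\rho$ increases. By Theorem~\ref{general}, it depends on $\rho$ only through $\Zb\cap\Lambda_\rho$, because the same $\Gamma$ can be used for any two rates. As $\rho$ increases, this finite set changes only when $\rho$ reaches a point of $\Zb$.
\end{IEEEproof}

The third alternative does not occur for $d=0$, but it does for $d=1$.

\begin{example}
Let $\dot x_1=x_2$, $\dot x_2=u$, $y_1=x_1+x_2$ and $y_2=2x_1+x_2$. Then $d=1$, $\Vg=\gR^\star_1=\gR^\star_2=\{0\}$, $\gZ_1=\{-2\}$ and $\gZ_2=\{-1\}$. The subspaces $\gE_1(-2)$ and $\gE_2(-1)$ are spanned by $(1,-2)$ and $(1,-1)$. The empty set forces $k=0$ in (\ref{new}), and the other inequalities hold exactly when $\rho\ge-1$. Thus $\rho^\star=-1$.
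\end{example}

For generic outputs, the conditions reduce to one inequality between integers.

\begin{corollary}
In continuous time, let $(A,B)$ be reachable with largest reachability index $\kappa$, and let $p>m$. For almost all $(C,D)$, Problem~\ref{P1} is solvable at every rate if and only if
\[
n+\kappa\,(p-m)\le p .
\]
\end{corollary}
\begin{IEEEproof}
For almost all $D$, every $m\times m$ minor is non-zero. Then $d=p-m$, all $\gR^\star_j$ are zero, and $d_S=0$ when $\card S=d$. Let $[\,C_1\;D_1\,]$ be the first $m$ rows of $[\,C\;D\,]$, and let $[\,C_2\;D_2\,]$ be the others. Then $\gV^\star$ is the unobservable subspace of $(C_2-D_2D_1^{-1}C_1,\,A-BD_1^{-1}C_1)$. We can choose $C_1$ so that the second matrix has distinct eigenvalues, and then $C_2$ so that the pair is observable. Hence $\gV^\star=\{0\}$ for almost all $(C,D)$.

For necessity, take $\rho$ with $\Lambda_\rho\cap\Zb=\emptyset$. The outputs are in general position and all $\gQ_j$ are zero. Condition (\ref{new}) gives $k\ge\kappa$ for $S=\pp$, and $n+kd\le p$ for $S=\emptyset$.

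For sufficiency, let $n_b$ be the number of reachability indices that are at least $b$, for $b=1,\ldots,\kappa$, so that $\sum_bn_b=n$. Fix disjoint sets $I_b\subseteq\pp$ with $\card I_b=n_b+d$, and distinct $\mu_b<0$. Each $\gK_b=\ker[\,A-\mu_bI\;\;B\,]$ has dimension $m$. Consider the map
\[
(v_b,w_b)_{b=1}^\kappa\ \longmapsto\ \Big(\sum_bv_b,\ \big(C_{(I_b)}v_b+D_{(I_b)}w_b\big)_{b=1}^\kappa\Big)
\]
on $\gK_1\times\cdots\times\gK_\kappa$. Its domain and codomain both have dimension $\kappa m$. We show that it is invertible for one pair $(C,D)$, and hence for almost all.

In the proof of Lemma~\ref{chains} with $S=\pp$ and $\gW=\{0\}$, the vectors $g_i(\mu_b)$ with $b\le\kappa_i$ form a basis of $\gX$. Thus some $F$ makes $A_F$ diagonalisable, with $\mu_b$ of multiplicity $n_b$. The subspace $\{w-Fv\,|\,(v,w)\in\gK_b\}$ has dimension $m-n_b$, which is the number of rows of $D_{(I_b)}$. Choose $D$ so that each $D_{(I_b)}$ is injective on this subspace, and let $C=-DF$. A vector in the kernel of the map then satisfies $w_b=Fv_b$, $A_Fv_b=\mu_bv_b$ and $\sum_bv_b=0$, so it is zero.

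Whenever the map is invertible, the pairs $(I_b,\mu_b)$ form a spanning allocation. Moreover, each $P_{\Sigma_{I_b}}(\mu_b)$ has full row rank, so $\mu_b\notin\gZ_{I_b}$. The replacement argument of Theorem~\ref{general} moves all the modes into any given $\Lambda_\rho$.
\end{IEEEproof}

\section{Complexity of Problem~\ref{P1}}

We now show that for $d\ge2$ the choice of the groups contains the problem of exact cover by 3-sets. In that problem one is given three-element subsets $\Theta_1,\ldots,\Theta_M$ of $\{1,\ldots,3\nu\}$, and one asks whether some of them partition $\{1,\ldots,3\nu\}$. It is NP-complete \cite{GJ79}.

The reduction also applies to controllers other than static feedback. By a {\em linear controller} we mean any linear map from initial errors $\xi_0$ to input functions $\omega$. This includes dynamic and time-varying linear feedback with an initial state that is linear in $\xi_0$. We call it globally monotonic if, for every $\xi_0$, the state $\xi$ tends to zero and each $\epsilon_j$ tends to zero monotonically.

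\begin{proposition}\label{hard}
Fix $d\ge2$ and either time domain. From an instance of exact cover by 3-sets one can construct in polynomial time a rational system of defect $d$, with $\Vg=\{0\}$ and $[\,C\;\;D\,]$ of full row rank, such that:
\begin{itemize}
\item[(i)] if an exact cover exists, Problem~\ref{P1} is solvable at every rate;
\item[(ii)] if no exact cover exists, no linear controller is globally monotonic.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
We first treat $d=2$.

{\em Construction.} We may assume $M\ge\nu$. By adding two triples on six new elements, we may also assume that each of $\Theta_1$ and $\Theta_2$ is disjoint from all the other triples. Write $\Theta_a=\{\tau_{a,1},\tau_{a,2},\tau_{a,3}\}$, and set $K=2M-\nu$.

There are $p=6M$ outputs $y_{a,i,l}$, where $1\le a\le M$, $i\in\{1,2,3\}$ and $l\in\{0,1\}$. The six outputs with a given $a$ form {\em class} $a$. The three outputs with given $a$ and $l$ form a {\em half} of that class. The state is $x=(\alpha,\beta,\zeta)\in\real^K\times\real^K\times\real^{3\nu}$, so that
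\[
n=2K+3\nu=p-K .
\]
Let $J$ be the $K\times K$ upper Jordan block with eigenvalue $2$, and let $g$ be the last canonical vector of $\real^K$. We write $\gD x=A_0x+Gy$ for the equations
\begin{equation}\label{gad}
\gD\alpha=J\alpha+g\sum_{a,l}y_{a,1,l},\quad\
\gD\beta=J\beta+g\sum_{a,l}y_{a,2,l},\quad\
\gD\zeta_c=2\zeta_c+\!\!\sum_{(a,i):\,\tau_{a,i}=c}\!\!y_{a,i,1}.
\end{equation}
Let $s_a=\sum_{i,l}y_{a,i,l}-\zeta_{\tau_{a,3}}$ for $a\le2$, and $s_a=\sum_{i,l}y_{a,i,l}$ for $a\ge3$. We impose the two relations
\begin{equation}\label{rel}
\sum_as_a=0,\qquad\sum_aa\,s_a=0 .
\end{equation}
They have the form $N_0y=Hx$, where $N_0$ and $H$ both have rank two. Choose a rational $C$ with $N_0C=H$ and a rational basis matrix $D$ of $\ker N_0$, and set $A=A_0+GC$ and $B=GD$. The state and output trajectories of this system are the solutions of (\ref{gad}) and (\ref{rel}).

Since $D$ has $p-2$ independent columns, the defect is two. Since $H$ is surjective, so is $[\,C\;\;D\,]$. A trajectory with zero output satisfies $\gD x=A_0x$, and $\sigma(A_0)=\{2\}$. Hence $\Vg=\{0\}$.

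Let $\pi(\alpha,\beta,\zeta)=(\alpha,\beta)$, and let $\gN_a\subseteq\ker\pi$ be the subspace spanned by the three $\zeta$-axes indexed by $\Theta_a$.

{\em Proof of (i).} Let $\lambda\in\Lambda_g$, let $I$ be a subset of class $a$, and let $y\in\gY_I$. For the state $v=(\lambda I_n-A_0)^{-1}Gy$ and the output $y$ we have $s_{a'}=0$ for all $a'\ne a$. Thus $v\in\gE_I(\lambda)$ as soon as $s_a=0$. Put $f(\lambda)=(\lambda I_K-J)^{-1}g$.

Suppose that $I$ is the whole class. The output $y_{a,3,0}$ does not occur in (\ref{gad}), so it can be used to obtain $s_a=0$, leaving the other five outputs free. Hence $\pi\gE_I(\lambda)$ contains $(f(\lambda),0)$ and $(0,f(\lambda))$. Taking $y_{a,i,0}=-y_{a,i,1}$ for $i=1,2$ shows that $\gE_I(\lambda)\supseteq\gN_a$.

Suppose instead that $I$ is a half of class $a$, with $a\ge3$. Then $y_{a,3,l}$ can be used to obtain $s_a=0$, and $\pi\gE_I(\lambda)$ again contains $(f(\lambda),0)$ and $(0,f(\lambda))$.

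An exact cover necessarily includes $\Theta_1$ and $\Theta_2$. Keep its $\nu$ classes whole, and split every other class into its two halves. This gives $\nu+2(M-\nu)=K$ sets $I_b$. Assign to them distinct modes $\mu_b\in\Lambda_\rho$. The whole classes supply $\ker\pi$. The entries of $f(\lambda)$ are the first $K$ powers of $1/(\lambda-2)$, so the vectors $f(\mu_b)$ form a basis of $\real^K$. The allocation is therefore spanning, and Corollary~\ref{alloc} applies.

{\em Proof of (ii).} Suppose that a globally monotonic linear controller exists. We construct an exact cover.

If $\epsilon_j(0)=0$, then $\epsilon_j$ vanishes identically. By linearity, $\epsilon_j(t)=\varphi_j(t)\,\epsilon_j(0)$ for a bounded function $\varphi_j$ that does not depend on $\xi_0$. Since $\sigma(A_0)=\{2\}$, each equation in (\ref{gad}) has exactly one bounded solution for a given bounded forcing term, and that solution is linear in the forcing term. The state $\xi$ is bounded, so it is determined by $\epsilon$. Hence $\xi_0\mapsto\epsilon(0)$ is injective. Its image $\gY^0$ has dimension $n$, and $\gW=(\gY^0)^\perp$ has dimension $K$.

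For $a\le2$, the state $\zeta_{\tau_{a,3}}$ is forced by $\epsilon_{a,3,1}$ alone. It therefore equals $\epsilon_{a,3,1}(0)$ times a fixed bounded function. Subtract this function from $\varphi_{a,3,1}$ for $a=1,2$, leave the other $\varphi_j$ unchanged, and call the resulting vector of functions $\psi$. Then $s_a(t)$ is the sum of $\psi_j(t)\,\epsilon_j(0)$ over class $a$. Let $\Delta$ be the diagonal matrix with entry $a$ on class $a$. The relations (\ref{rel}) become
\begin{equation}\label{inW}
\psi(t)\in\gW\quad\text{and}\quad\Delta\,\psi(t)\in\gW\qquad\text{for all }t.
\end{equation}

The scalar signal that forces $\alpha$ lies in the span of the functions $\psi_j$. It determines $\alpha(0)$ linearly, and $\alpha(0)$ ranges over $\real^K$. Hence the functions $\psi_j$ span a space of dimension at least $K$. Row rank and column rank being equal, so do the vectors $\psi(t)$. By (\ref{inW}), these vectors span $\gW$, and $\Delta\gW\subseteq\gW$.

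The eigenspaces of $\Delta$ are the coordinate subspaces of the classes. Consequently $\gW=\bigoplus_a\gW^a$, with $\gW^a$ supported on class $a$, and $\gY^0$ splits in the same way. Let $k_a=\dim\gW^a$. Then $\sum_ak_a=K$, and the functions $\psi_j$ of class $a$ span a space of dimension $k_a$. Let $\gX_a$ be the space of the $\xi_0$ for which $\epsilon(0)$ is supported on class $a$. We obtain
\[
\gX=\bigoplus_a\gX_a,\qquad\dim\gX_a=6-k_a .
\]

For $\xi_0\in\gX_a$, the outputs outside class $a$ vanish identically. Hence $\zeta(0)$ is supported on $\Theta_a$, and the signals that force $\alpha$ and $\beta$ both lie in a space of dimension $k_a$. Thus $\dim\pi\gX_a\le2k_a$. The subspaces $\pi\gX_a$ add up to $\real^{2K}$, so their sum is direct and $\dim\pi\gX_a=2k_a$ for every $a$. It follows that
\[
\ker\pi=\bigoplus_a(\gX_a\cap\ker\pi),\qquad\dim(\gX_a\cap\ker\pi)=6-3k_a .
\]
The $a$-th summand lies in $\gN_a$ and its dimension is a multiple of three, so it is $\{0\}$ or $\gN_a$. The triples with a non-zero summand form an exact cover.

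{\em Larger defects.} For $d>2$, take the direct sum of the above system with $d-2$ copies of the scalar system $\gD x=u$ with outputs $x$ and $u$. Each copy has defect one, $\Vg=\{0\}$ and $[\,C\;\;D\,]=I_2$, and $u=\rho x$ solves Problem~\ref{P1} for it. Thus (i) is preserved. A globally monotonic linear controller for the direct sum restricts to one for the first summand, so (ii) is preserved too.
\end{IEEEproof}

In the next statement a basis of $\Vg$ is part of the data. This is because $\Vg$ need not have a rational basis when $\Sigma$ is rational.

\begin{theorem}\label{complexity}
Fix $d$ and either time domain. Given a rational system of defect $d$ and a rational basis of $\Vg$, consider the problem of deciding whether Problem~\ref{P1} is solvable at every rate. This problem can be solved in polynomial time if $d\le1$, and it is NP-complete if $d\ge2$.
\end{theorem}
\begin{IEEEproof}
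Every element of $\Zb$ is a root of a non-zero minor of $P_\Sigma(s)$. After denominators are cleared, the coefficients of all these minors are integers with a common, explicit bound of polynomial bit length. Cauchy's root bound then gives, in polynomial time, an integer $\gamma\ge2$ such that $1/\gamma<|z|<\gamma$ for all non-zero $z\in\Zb$. Let $\rho=-\gamma$ in continuous time and $\rho=1/\gamma$ in discrete time. Then $\Zb\cap\Lambda_\rho\subseteq\{0\}$. By Corollary~\ref{rates}, solvability at every rate is equivalent to solvability at this $\rho$.

Let $\Gamma$ consist of $\max\{n,p\}$ non-zero rational points of $\Lambda_\rho$ of polynomial bit length, together with $0$ in discrete time. By Theorem~\ref{general}, the answer is positive exactly when there is a spanning allocation with modes in $\Gamma$. Such an allocation can be verified by Gaussian elimination, so the problem is in NP. For $d\ge2$ it is NP-hard by Proposition~\ref{hard}.

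Let $d\le1$. For each $k\in\{0,\ldots,p\}$, take distinct non-zero $\mu_1,\ldots,\mu_k\in\Gamma$. Gaussian elimination gives constant rational matrices, of sizes $q\times p$ and $d\times p$, that satisfy (\ref{graph}) at $\mu_b$. They can replace $T(\mu_b)$ and $N(\mu_b)$ in Step 1 of the proof of Theorem~\ref{main}, because (\ref{ET}) and (\ref{rk}) remain valid for them.

By Lemma~\ref{sums}(i), each $P_j$ has the same span as its finite subset formed by the vectors $a_{j,b}$ and by generators of $\Pi\gE_j(\lambda)\times\{0\}$ for $\lambda\in\Gamma$. By Step 1 and Lemma~\ref{rado}, condition (\ref{new}) holds exactly when $q+kd$ independent vectors can be chosen, at most one from each of these finite sets. This is an intersection problem for a rational linear matroid and a partition matroid, which Edmonds' algorithm solves in polynomial time \cite{E79}. Theorem~\ref{main} completes the proof.
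\end{IEEEproof}

\begin{remark}
Consider any criterion of the form ``for some $k\le p$, an inequality holds for all $S\subseteq\pp$'', in which each inequality can be checked in polynomial time. Its failure is certified by one set $S$ for each $k$. By Theorem~\ref{complexity}, no such criterion characterises solvability at every rate for all systems of defect two, unless ${\rm NP}={\rm coNP}$.
\end{remark}

\section*{Concluding remarks}

Globally monotonic tracking by static state feedback has been characterised without right invertibility. Dimension inequalities decide the problem up to defect one, and for any defect when the outputs are in general position. From defect two onwards, the general problem is NP-hard. Two questions remain open:
\begin{itemize}
\item The necessary conditions of Theorems~\ref{main} and~\ref{general} concern static feedback. Proposition~\ref{hard} shows that dynamic linear controllers do not remove the hardness for $d\ge2$, but we have not characterised what they achieve for $d=1$.
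\item Theorem~\ref{complexity} takes a rational basis of $\Vg$ as given. The bit complexity of the test when $\Vg$ has no rational basis is not addressed here.
\end{itemize}

\end{document}
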